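# Stochastic Graph Exploration with Small Budget Augmentation: A Staircase of Adaptivity Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic graph exploration, one grows a tree from a root by probing edges with independent random costs, and collects the rewards of the vertices reached within a budget. An adaptive strategy reacts to the costs it sees, whereas a non-adaptive one fixes its list of probes in advance. Cohen showed that on spiders, a list whose budget is enlarged by a factor $1+\epsilon$ loses only a factor $O(1/\epsilon)$. We ask what the same augmentation achieves on other graphs. For fixed $\epsilon\in(0,1)$, we prove that the worst-case loss on graphs with $m$ edges is $\Theta(m^{\lfloor\log_2(1+1/\epsilon)\rfloor})$, provided that $1+1/\epsilon$ is not a power of two. The exponent therefore jumps at the augmentation factors $4/3, 8/7, 16/15,\dots$. On trees of height or weighted depth $d$, the loss is $\Theta(d^{\lfloor1/\epsilon\rfloor})$, provided that $1/\epsilon$ is not an integer. At the excluded values, our bounds differ by one factor of $m$ or $d$. On spiders, the loss is $\Theta(\log(1+1/\epsilon))$. The upper bound for spiders is algorithmic, and the other two are existence results.

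**Keywords:** Stochastic optimization · Graph exploration · Adaptivity gap · Resource augmentation

## 1 Introduction

The cost of using a link in a network is often learned only by using it. A good exploration strategy may therefore need to revise its plans after every step. Such strategies are hard to store and to coordinate, so one would like to know how much is lost by following a fixed list of probes.

Anagnostopoulos, Cohen, Leonardi and Łącki [1] introduced stochastic graph exploration and showed that the loss can be linear in the size of the graph. Their example is a spider, that is, a union of paths that meet only at the root. It relies on exponentially small differences in the remaining budget. Cohen [4] proved that on spiders a small amount of extra budget removes the difficulty: $1+\epsilon$ times the budget gives a $24/\epsilon$-approximation. He also obtained constant factors for trees whose weighted depth is bounded away from the available budget.

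These results lead to a question that, to our knowledge, has not been studied. *If the augmentation stays at $1+\epsilon$, how does the loss grow when the graph is not a spider, or when its depth exceeds the budget?* The loss turns out to be polynomial, with a degree that is a step function of $\epsilon$. With 40% extra budget, the worst loss on graphs with $m$ edges is $\Theta(m)$. With 20% it is $\Theta(m^2)$, with 10% it is $\Theta(m^3)$, and with 1% it is $\Theta(m^6)$.

**Problem Definition.** An instance consists of a graph $G=(V,E)$ with $m\ge1$ edges, a root $r$, rewards $\mathcal R(v)\ge0$ with $\mathcal R(r)=0$, and independent costs $C(e)\ge0$ with known distributions. Each step probes an edge from a reached vertex to a new vertex and pays its cost. The new vertex is *collected* if the total paid is still within the budget. Otherwise the process ends.

Let $\mathrm{OPT}$ be the optimal expected reward of an adaptive strategy with budget $1$. Let $\mathrm{LIST}$ be the largest expected reward of a fixed list with budget $1+\epsilon$. The *gap* of the instance is $\mathrm{OPT}/\mathrm{LIST}$. Throughout, $0<\epsilon<1$. All results hold for both directed and undirected graphs.

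### 1.1 Summary of Results and Techniques

We determine the supremum of the gap over three classes of instances.

| Instances | Worst-case gap | Condition for tightness |
|---|---|---|
| Graphs with at most $m$ edges | $\Theta_\epsilon\big(m^{\lfloor\log_2(1+1/\epsilon)\rfloor}\big)$ | $1+1/\epsilon$ is not a power of two |
| Spiders | $\Theta(\log(1+1/\epsilon))$ | none |
| Trees of depth at most $d$ | $\Theta_\epsilon\big(d^{\lfloor1/\epsilon\rfloor}\big)$ | $1/\epsilon$ is not an integer |

The upper bounds hold for every $\epsilon\in(0,1)$, all cost distributions and all rewards. At the excluded values, the exponent in our lower bound is smaller by one. The lower bounds in the first and third rows use very small probabilities, and the third also uses very large rewards. For these two rows, we do not give a polynomial-time algorithm that finds the list.

**General Graphs.** Theorem 5 gives the upper bound. The lower bound holds for outerplanar graphs with two-point costs and a single rewarded vertex. For $\epsilon<1/3$ it is superlinear, whereas the lower bound of [1] is linear and allows no augmentation.

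**Spider Graphs.** Theorem 7 improves the factor $24/\epsilon$ of [4] to $O(\log(1+1/\epsilon))$, which is optimal.

**Bounded Depth Trees.** Theorem 10 uses a parameter that we call *reduced depth*. It is at most the height, at most the weighted depth of [4] with costs truncated at $1$, and at most $1$ on spiders. The third row of the table holds for each of these three notions of depth. In particular, every constant bound on the weighted depth gives a constant gap for fixed $\epsilon$, even when that bound exceeds the budget.

**Our Techniques.** The critical values come from subset sums. There are $k$ nonnegative costs of total at most $1$ with subset sums pairwise more than $\epsilon$ apart exactly when $(2^k-1)\epsilon<1$. The extra budget does not allow such costs to be traded freely for one another, and each of them can give the adaptive strategy a factor of order $m$.

For the upper bound, we construct a martingale that is large on every successful run whose edges would make a poor list. It is a mixture of likelihood ratios, with one parameter for each large cost in the run. A run is handled well by all parameter vectors in a certain box. Two close subset sums impose an approximate linear relation on this box, because otherwise the list would profit from exchanging the two subsets. A geometric lemma then shows that $O(m^k)$ points pierce all the boxes.

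### 1.2 Related Work

For $n$ vertices and maximum reward $R$, the algorithms of [1] use augmentation $O(\log nR)$ and lose $O(1)$ on trees and $O(\log nR)$ on general graphs. That paper also treats augmentation $1+\epsilon$ when every cost is a logarithmically small fraction of the budget. From [4] we take the division of a spider into risky and non-risky vertices, the idea of cutting a path where its expected cost becomes significant, and the idea of covering a tree by a few rooted subtrees.

Truncated means were used for stochastic knapsack by Dean, Goemans and Vondrák [5]. Truncation at many scales appears in work on stochastic orienteering [2,7], and Example 12 resembles the search-tree ordering in the lower bound of [2]. With a single rewarded vertex, our question is close to the comparison of policies with fixed paths in stochastic on-time arrival [8].

We use the classical method of exponential tilting, together with mixtures of likelihood ratios as in sequential analysis [9] and universal coding [10]. Exchanging two subsets with equal sums is the idea behind the support bounds of Eisenbrand and Shmonin [6]. Lemma 2(b) is a one-dimensional form of the well-separated pair decomposition [3].

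## 2 Preliminaries

**Notations.** For an edge set $A$, write $C(A)=\sum_{e\in A}C(e)$ and $F_A(b)=\Pr[C(A)\le b]$. This probability always refers to a fresh draw of the costs, even when $A$ and $b$ come from a run of a strategy. For disjoint $A$ and $A'$, independence gives

$$F_A(b)F_{A'}(b')\le F_{A\cup A'}(b+b'),\qquad F_{A\cup A'}(b)\le F_A(b)F_{A'}(b).\tag{1}$$

Let $\mu_s(A)=\sum_{e\in A}\mathbb E[\min\{C(e),s\}]$ and $\mu=\mu_1$. Markov's inequality gives

$$F_A(b)\ge1-\mu_s(A)/b\qquad\text{for }0<b\le s.\tag{2}$$

In a tree, $D(v)$ is the set of edges on the path from $r$ to $v$.

An instance is *regular* if every cost has an atom at $0$ and gives positive probability to every nondegenerate interval in $[0,\infty)$. Any instance becomes regular if each cost is replaced, with probability $\tau$, by a fresh cost that is equally likely to be zero or exponentially distributed. This changes each $\mu(e)$ by at most $\tau$, and the reward of each strategy by at most $m\tau\sum_v\mathcal R(v)$. Letting $\tau\to0$, we may assume regularity in Sects. 3 and 5.

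**Strategies and Tests.** A list that reaches $v_1,v_2,\dots$ through edges $e_1,e_2,\dots$ has expected reward $\sum_t\mathcal R(v_t)F_{\{e_1,\dots,e_t\}}(1+\epsilon)$. Adaptive strategies may be taken to be deterministic.

A *history* $x$ is any sequence of distinct edges together with their costs. It need not be connected. We write $A(x)$ for its edge set, $|x|$ for its total cost, and $x(A)$ for its cost on $A\subseteq A(x)$.

A *test* is a nonnegative function $M$ on histories such that $M(\emptyset)=1$ and

$$\mathbb E\big[M(x,(e,C(e)))\big]=M(x)\qquad\text{for all }x\text{ and }e\notin A(x).$$

Thus a test is a martingale under every strategy. An average of tests is again a test.

**Lemma 1.** *Let $x^0,x^1,\dots,x^T$ be the successive histories of an adaptive strategy. Let $f_t\ge0$ be determined by $x^t$, and suppose that $\sum_tf_t\le K$ in every run. Then $\mathbb E\sum_tf_tM(x^t)\le K$ for every test $M$.*

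*Proof.* Since $T\le m$, we have $M(x^t)=\mathbb E[M(x^T)\mid x^t]$ whenever $t\le T$. Hence the expectation equals $\mathbb E[M(x^T)\sum_tf_t]\le K$. ∎

## 3 Bounding Adaptive Strategies

### 3.1 Piercing Boxes

We begin with two counting facts.

**Lemma 2.**

*(a) As $T$ ranges over the nonempty subset sums of $m$ positive numbers, $\lfloor\log_2T\rfloor$ takes at most $2m$ values.*

*(b) For every finite $U\subset\mathbb Z$, there is a family of at most $320|U|$ intervals with the following property. For all $\ell<u$ in $U$, some member $[p,q]$ satisfies $|p-\ell|,|q-u|\le(u-\ell)/4$.*

*Proof.* (a) Sort the numbers as $w_1\le\dots\le w_m$, and let $T_j=w_1+\dots+w_j$. A subset sum in $(T_{j-1},T_j]$ uses an index at least $j$, so it lies in $[\max\{w_j,T_{j-1}\},T_j]$. The endpoints of this interval have ratio at most $2$.

(b) Let $U_0=U$, and let $U_j$ be a maximal subset of $U_{j-1}$ with pairwise distances at least $2^j$. Every point of $U$ is within $2^{j+1}$ of $U_j$. For each $j\ge0$, take all intervals of positive length less than $2^{j+5}$ with endpoints in $U_j$.

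Each such interval has an endpoint in $U_j\setminus U_{j+5}$. A point belongs to this set for at most five values of $j$, and has fewer than $64$ partners for each. This proves the size bound.

Given $\ell<u$, take the least $j\ge0$ with $u-\ell<2^{j+4}$. If $j=0$, use $[\ell,u]$ itself. Otherwise, move both endpoints to nearest points of $U_j$. Each moves by at most $2^{j+1}\le(u-\ell)/4$, and the new length is less than $2^{j+5}$. ∎

Let $\mathcal Z\subseteq\{-1,0,1\}^N$ contain $0$ and satisfy $\mathcal Z=-\mathcal Z$. A *box over* $U\subset\mathbb Z$ is a product $\prod_{i=1}^N[\ell_i,u_i]$ with $u_i\in U$, $\ell_i\in U\cup\{-\infty\}$ and $\ell_i<u_i$. Its *defect* is the nonnegative integer

$$g=\max_{z\in\mathcal Z}\Big(\sum_{i:z_i=1}\ell_i-\sum_{i:z_i=-1}u_i\Big).$$

**Lemma 3.** *Suppose that every set of $k+1$ coordinates contains the support of a nonzero member of $\mathcal Z$. Then, for every finite $U$ and every $g\ge0$, some set of $O_N\big((1+g)^N(|U|+1)^k\big)$ points of $\mathbb R^N$ meets every box over $U$ of defect $g$.*

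*Proof.* Replace $-\infty$ by one sufficiently negative integer, and add that integer to $U$. This only shrinks the boxes and does not change their defects. We describe a point $\theta$ in a given box, and then count the possible descriptions.

Write $I_i=[\ell_i,u_i]$, and scan the coordinates by nondecreasing length $|I_i|$. Starting from $B=\emptyset$, add $i$ to $B$ unless $B\cup\{i\}$ contains the support of a nonzero member of $\mathcal Z$. Then $|B|\le k$.

For $b\in B$, choose $[p_b,q_b]$ by Lemma 2(b), and let $\theta_b$ be its midpoint. We have $\theta_b\in I_b$ and

$$|I_b|/2\le q_b-p_b\le3|I_b|/2.$$

For $i\notin B$, there is $z\in\mathcal Z$ with $z_i=1$ whose other nonzero coordinates belong to $B$ and precede $i$. Let $\sigma$ be the maximum of $1$ and the lengths $q_b-p_b$ over these other coordinates. Each of them has $|I_b|\le2\sigma$, while $|I_i|\ge\sigma/2$. Put $t=-\sum_{b\ne i}z_b\theta_b$. The definition of the defect, applied to $z$ and $-z$, gives

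$$\ell_i\le t+(2N+g)\sigma,\qquad u_i\ge t-(2N+g)\sigma.$$

Thus $I_i$ contains a point $\theta_i=t+j\sigma/2$, where $j$ is an integer with $|j|\le4N+2g$.

The point $\theta$ is determined by $B$, by at most $k$ intervals from Lemma 2(b), and by one pair $(z,j)$ for each remaining coordinate. Counting these choices proves the lemma. ∎

### 3.2 Histories of Bounded Rank

The *$\epsilon_0$-rank* of a history is the largest $k$ for which some $k$ of its costs have their $2^k$ subset sums pairwise more than $\epsilon_0$ apart. The next lemma is our main tool.

**Lemma 4.** *Fix $0<\epsilon_0<\epsilon_1$ and an integer $k\ge0$. There is $c>0$, depending only on these parameters, such that every regular instance has a test $M$ with*

$$M(x)\,F_{A(x)}(|x|+\epsilon_1)\ge c\,m^{-k}$$

*for all histories $x$ with $|x|\le1$ and $\epsilon_0$-rank at most $k$.*

*Proof.* Let $\eta=\min\{1,\epsilon_1-\epsilon_0\}/8$. Consider a history $x$ as in the statement, and write $A=A(x)$.

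*Step 1: the shape of a history.* Let $\Delta=\{2^{-i}\eta^2/4:0\le i<\lceil2/\eta\rceil\}$, and let $N(\delta)$ count the costs of $x$ that exceed $\delta$. Then $\sum_{\delta\in\Delta}\delta N(\delta)\le2|x|\le2$. We can therefore choose $\delta\in\Delta$ such that $N=N(\delta)$ satisfies $N\delta\le\eta$.

Call these $N$ costs *jumps*, and let $s$ be the sum of the other costs. Round the $i$th jump up to a multiple $a_i$ of $\delta$, and put $B_i=(a_i-\delta,a_i]$. Then $B_i\subset(\delta,\infty)$ and

$$s+\sum_ia_i\le|x|+\eta.\tag{3}$$

The *shape* of $x$ is $(\delta,N,a_1,\dots,a_N)$. Both $N$ and the number of shapes are bounded in terms of $\eta$. Define

$$\mathcal Z=\{z\in\{-1,0,1\}^N:|a\cdot z|\le\epsilon_0+\eta\}.$$

Any $k+1$ jumps have two distinct subsets whose sums are within $\epsilon_0$. Rounding changes the difference by at most $\eta$, so $\mathcal Z$ satisfies the hypothesis of Lemma 3.

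For $1\le i\le N$, let $A_i$ consist of the edges after jump $i-1$, up to and including jump $i$. The set $A_1$ starts at the beginning of the history. These sets are disjoint.

*Step 2: a family of tests.* Fix a shape and an integer $\lambda\ge0$. For every edge $e$, define the positive numbers

$$L_e=\mathbb E\big[\exp(-\lambda C(e))\mathbf 1_{C(e)\le\delta}\big],\qquad w_{i,e}=\Pr[C(e)\in B_i]/L_e.$$

For $\theta\in\mathbb R^N$, let $M_{\lambda,\theta}$ be a product with one factor for each probe. If $i-1<N$ jumps have occurred and the next edge $e$ has cost $y$, the factor is

$$\frac{\exp(-\lambda y)\mathbf 1_{y\le\delta}+2^{-\theta_i}\mathbf 1_{y\in B_i}}{L_e(1+2^{-\theta_i}w_{i,e})}.$$

After $N$ jumps, the factor is $\exp(-\lambda y)\mathbf 1_{y\le\delta}/L_e$. Each factor has mean $1$, so $M_{\lambda,\theta}$ is a test.

For our history $x$, put

$$L=\prod_{e\in A}L_e,\qquad W_i=\sum_{e\in A_i}w_{i,e},\qquad W_i^-=W_i-\max_{e\in A_i}w_{i,e}.$$

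The *box of $x$* has endpoints $\ell_i=\lfloor\log_2W_i^-\rfloor$ and $u_i=\lfloor\log_2W_i\rfloor+1$, with $\ell_i=-\infty$ if $W_i^-=0$. For $\theta$ in this box,

$$2^{\theta_i}\prod_{e\in A_i}(1+2^{-\theta_i}w_{i,e})\le\Big(2^{\theta_i}+\max_{e\in A_i}w_{i,e}\Big)\exp(2^{-\theta_i}W_i^-)\le3W_i\exp(2)\le23W_i.$$

Consequently,

$$M_{\lambda,\theta}(x)\ge\frac{23^{-N}\exp(-\lambda s)}{L\prod_iW_i}.\tag{4}$$

*Step 3: choosing $\lambda$.* Let $Y_e$ be independent variables, where $Y_e$ has density $\exp(-\lambda y)\mathbf 1_{y\le\delta}/L_e$ with respect to the law of $C(e)$. Let $\phi(\lambda)=\mathbb E[Y(A)]$, viewed as a function of real $\lambda\ge0$. The atoms at zero give $\phi(\lambda)\to0$ as $\lambda\to\infty$. Moreover,

$$-\phi'(\lambda)=\operatorname{Var}Y(A)\le\delta\phi(\lambda).$$

Choose the least integer $\lambda\ge0$ with $\phi(\lambda)\le s+5\eta$. Note that $s+5\eta\le2$. If $\lambda\ge1$, then

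$$\phi(\lambda)\ge\exp(-\delta)(s+5\eta)\ge s+4\eta.$$

The variance is at most $2\delta\le\eta^2/2$. By Chebyshev's inequality, $|Y(A)-\phi(\lambda)|\le\eta$ with probability at least $1/2$.

Let $J\subseteq A$ have at most $2N$ edges, so that $Y(J)\le2\eta$. On the event above, $Y(A\setminus J)\le s+6\eta$. If $\lambda\ge1$, then also $Y(A\setminus J)\ge s+\eta$. Changing back to the original distributions gives

$$\Pr\big[C(e)\le\delta\ \ \forall e\in A\setminus J,\ \ C(A\setminus J)\le s+6\eta\big]\ge\frac12\exp(\lambda(s+\eta))\prod_{e\in A\setminus J}L_e.\tag{5}$$

*Step 4: exchanging jumps.* For this $\lambda$, let $g$ be the defect of the box of $x$, and let $z\in\mathcal Z$ attain it. Choose sets $J_i\subseteq A_i$ of size $1+z_i$, and let $J=\bigcup_iJ_i$.

Suppose that each edge of $J_i$ has cost in $B_i$, for every $i$, and that the event in (5) occurs. By (3),

$$C(A)\le\sum_ia_i+a\cdot z+s+6\eta\le|x|+\epsilon_0+8\eta\le|x|+\epsilon_1.$$

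Different choices of $J$ give disjoint events, since $J$ is exactly the set of edges of $A$ with cost above $\delta$. Therefore

$$F_A(|x|+\epsilon_1)\ge\frac12\exp(\lambda(s+\eta))\,L\prod_iS_i,\qquad S_i=\sum_{\substack{J_i\subseteq A_i\\|J_i|=1+z_i}}\ \prod_{e\in J_i}w_{i,e}.$$

If $z_i=-1$, then $S_i=1\ge W_i2^{-u_i}$. If $z_i=0$, then $S_i=W_i$. If $z_i=1$, then

$$S_i=\frac12\sum_{e\in A_i}w_{i,e}(W_i-w_{i,e})\ge\frac12W_iW_i^-\ge\frac12W_i2^{\ell_i}.$$

Hence $\prod_iS_i\ge2^{g-N}\prod_iW_i$. Together with (4), this shows that every $\theta$ in the box of $x$ satisfies

$$M_{\lambda,\theta}(x)\,F_A(|x|+\epsilon_1)\ge\tfrac12\,46^{-N}\exp(\eta\lambda)\,2^g.\tag{6}$$

*Step 5: mixing.* Fix a shape and $\lambda$. By Lemma 2(a), the boxes of all histories of that shape are boxes over a single set of at most $4Nm$ integers. By Lemma 3, those of defect $g$ are pierced by a set $\Theta_{\lambda,g}$ of $O((1+g)^Nm^k)$ points. Define

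$$M=\frac1Z\sum_{\text{shapes}}\ \sum_{\lambda,g\ge0}\ \sum_{\theta\in\Theta_{\lambda,g}}\exp(-\eta\lambda)\,2^{-g}M_{\lambda,\theta},$$

where $Z$ is the sum of the coefficients. The series in $\lambda$ and $g$ converge, so $Z=O(m^k)$. For each history in the statement, one term of this mixture satisfies (6), and that term gives the required bound. ∎

### 3.3 General Graphs

**Theorem 5.** *Every instance with $m$ edges satisfies $\mathrm{OPT}\le O_\epsilon(m^k)\cdot\mathrm{LIST}$, where $k=\lfloor\log_2(1+1/\epsilon)\rfloor$.*

*Proof.* Let $\epsilon_0=1/(2^{k+1}-1)$, so that $\epsilon_0<\epsilon$. The interval $[0,1]$ does not contain $2^{k+1}$ points that are pairwise more than $\epsilon_0$ apart. Hence every history with $|x|\le1$ has $\epsilon_0$-rank at most $k$. Let $M$ be the test of Lemma 4 with $\epsilon_1=\epsilon$.

In a run of an adaptive strategy, let $v_t$ be the new endpoint of the $t$th edge, and put $f_t=\mathcal R(v_t)F_{A(x^t)}(1+\epsilon)$. The edges of the run form a valid list, so $\sum_tf_t\le\mathrm{LIST}$. By Lemmas 4 and 1,

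$$\mathbb E\sum_t\mathcal R(v_t)\mathbf 1_{|x^t|\le1}\le\frac{m^k}{c}\,\mathbb E\sum_tf_tM(x^t)\le\frac{m^k}{c}\,\mathrm{LIST}.\qquad∎$$

## 4 Spider Graphs

Following [4], call a vertex $v$ *risky* if $\mu(D(v))>1/2$. We use Lemma 10 of [4], which states the following. If all risky vertices of a spider have reward zero, one can compute in polynomial time a non-adaptive strategy that earns at least $\mathrm{OPT}/16$ with budget $1$.

For the risky vertices, a list that probes only one leg saves whatever the adaptive strategy spent elsewhere. We exploit this at each of the scales $s\in\{1,1/2,\dots,2^{-J}\}$, where $J=\lceil\log_2(1/\epsilon)\rceil$.

**Lemma 6.** *On a spider, the expected reward that an adaptive strategy obtains from risky vertices is at most $12(J+1)$ times the reward of the best single leg with budget $1+\epsilon$.*

*Proof.* Consider only legs that contain a risky vertex. Let $e(i,s)$ be the first edge of leg $i$ at which the running sum of $\mu_s$ exceeds $s/2$. Since $\mu_s/s$ is nonincreasing in $s$, this edge exists, and it can only move away from the root as $s$ grows. Every risky vertex of the leg lies below $e(i,1)$.

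Let $\mathcal E(i,s)$ be the event that the strategy probes $e(i,s)$ after spending at most $2s$. The probes that begin with at most $2s$ spent have $\sum\min\{C(e),s\}\le3s$. Each cost is independent of the decision to probe it, so their expected total $\mu_s$ is at most $3s$. When $\mathcal E(i,s)$ occurs, leg $i$ contributes more than $s/2$ to this total. Thus

$$\sum_i\Pr[\mathcal E(i,s)]\le6.\tag{7}$$

Suppose that a risky vertex $v$ on leg $i$ is collected. Let $b(s)$ be the amount spent just before $e(i,s)$ is probed. Take the least scale $s$ with $b(s)\le2s$, which exists because $b(1)\le1$. Either $s=2^{-J}\le\epsilon$, or $b(s)\ge b(s/2)>s$. In both cases $\mathcal E(i,s)$ occurs, and the path $P_s$ that starts with $e(i,s)$ and ends at $v$ costs at most $1+\epsilon-s$.

For each fixed $s$, the cost of $P_s$ is independent of $\mathcal E(i,s)$. By (2), the edges above $e(i,s)$ cost at most $s$ with probability at least $1/2$. Using (1),

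$$\Pr[v\text{ is collected}]\le\sum_s\Pr[\mathcal E(i,s)]F_{P_s}(1+\epsilon-s)\le2F_{D(v)}(1+\epsilon)\sum_s\Pr[\mathcal E(i,s)].$$

Multiply by $\mathcal R(v)$, sum over the risky vertices, and apply (7). ∎

**Theorem 7.** *Every spider satisfies $\mathrm{OPT}\le(12J+28)\,\mathrm{LIST}$. For explicitly given finite distributions, a list earning at least $\mathrm{OPT}/(12J+40)$ with budget $1+\epsilon$ can be found in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Adding the bounds for risky and non-risky vertices gives the first statement. The candidate lists are the individual legs and the strategy of [4].

For the second statement, round the costs up to multiples of $\epsilon/(2m)$, and evaluate each candidate with budget $1+\epsilon$ by dynamic programming. The computed value lies between its true rewards with budgets $1+\epsilon/2$ and $1+\epsilon$. Choose the best candidate, and apply the first bound with $\epsilon/2$. ∎

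## 5 Bounded Depth Trees

A *segment* of a rooted tree is a maximal downward path whose interior vertices each have one child. The segments partition the edges. The *reduced depth* is the maximum, over root-to-leaf paths, of $\sum_\sigma\min\{1,\mu(\sigma)\}$, where $\sigma$ ranges over the segments of the path. It is at most the weighted depth $\max_v\mu(D(v))$, which in turn is at most the height.

Fix a tree of reduced depth at most $d$, where $d\ge1$, and set

$$h=\lfloor1/\epsilon\rfloor,\qquad\epsilon_0=\frac1{h+1},\qquad\eta=\frac{\epsilon-\epsilon_0}{h+2},\qquad\kappa=\frac\eta2.$$

Note that $0<\eta<\epsilon_0$.

The *head* of a segment is its longest prefix with $\mu\le\kappa$, and the rest is its *tail*. We divide the tree into weighted *pieces*. Each head edge $e$ is a piece of weight $\nu=\mu(e)$. Each nonempty tail is a single piece of weight $\nu=\kappa$. For any prefix $A$ of a segment,

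$$\text{the pieces meeting }A\text{ have total weight at most }2\min\{\kappa,\mu(A)\}.\tag{8}$$

In particular, the pieces on a root path weigh at most $2d$.

A strategy *opens* a piece $Q$ when it probes its first edge. Let $x_Q$ be the history just before this probe, so $|x_Q|\le1$. Let $D(Q)$ be the path from the root to the top of $Q$. Let $j_Q$ be the total weight of the previously opened pieces that are not on $D(Q)$. Writing $v\in Q$ for the lower endpoints of the edges of $Q$, define

$$\operatorname{val}(Q)=\sum_{v\in Q}\mathcal R(v)F_{D(v)}(1+\epsilon-\eta).$$

**Lemma 8.** *In every run, $\sum_{Q\text{ opened}}\operatorname{val}(Q)\exp(-j_Q/8)=O_\epsilon(\mathrm{LIST})$.*

*Proof.* Fix an integer $j\ge1$, and let $Q^*$ be the last opened piece with $j_{Q^*}\le j$. The pieces opened up to and including $Q^*$ form a rooted tree. Traverse it depth first, ending at the bottom of $Q^*$. Every piece is descended once, and the ascended pieces have total weight at most $j$.

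Cut the walk into blocks, closing a block as soon as the weight ascended within it reaches $\kappa$. There are at most $1+j/\kappa$ blocks. For each block, form a list consisting of the path from the root to its starting point, followed by the pieces it descends.

When a block descends $Q$, the earlier pieces of its list that are not on $D(Q)$ are exactly those it has ascended. Their weight is less than $\kappa$. They are therefore all head edges, and by (2) they cost at most $\eta$ with probability at least $1/2$. By (1), the list earns at least $\operatorname{val}(Q)/2$ from $Q$. Hence

$$\sum_{Q:\,j_Q\le j}\operatorname{val}(Q)\le2(1+j/\kappa)\,\mathrm{LIST}.$$

Multiplying by $\exp(-(j-1)/8)$ and summing over $j\ge1$ proves the lemma. ∎

**Lemma 9.** *There are a test $M'$ and a constant $c'=c'(\epsilon)>0$ such that, whenever a piece $Q$ is opened,*

$$M'(x_Q)\,F_{D(Q)}(|x_Q|+\epsilon-\eta)\ge c'd^{-h}\exp(j_Q/8).$$

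*Proof.* Let $M$ be the test of Lemma 4 with $k=0$ and $\epsilon_1=\epsilon_0+\eta$. Its guarantee applies to histories of total cost at most $1$ in which every cost is at most $\epsilon_0$.

The *labels* are $[0,\infty)$ and the intervals $(\epsilon_0+(i-1)\eta,\epsilon_0+i\eta]$ for $1\le i\le\lceil1/\eta\rceil$. Let $K$ be their number. Mark each piece $P$ independently with probability $\nu(P)/(16d)$, and give each marked piece a uniformly random label $I_P$. For a fixed marking, consider

$$M(x\text{ restricted to unmarked pieces})\prod_{P\text{ marked}}\frac{\Pr[C(P)\in I_P\mid x]}{\Pr[C(P)\in I_P]}.$$

Conditioning on $x$ fixes the costs in $x$ and leaves the others random. Each probe changes only one factor and preserves its mean, so this is a test. Let $M'$ be its average over the markings and labels.

Write $x=x_Q$ and $j=j_Q$. Let $S$ be the set of pieces in which $x$ has an edge of cost greater than $\epsilon_0$. Since $|x|\le1$, we have $|S|\le h$. Let $S_1\subseteq S$ consist of those that have been probed completely.

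Keep only the markings with the following properties. Among the pieces met by $x$, exactly those in $S$ are marked. Each $P\in S_1$ has the bounded label containing $x(P)$, and each $P\in S\setminus S_1$ has the label $[0,\infty)$. We bound the contributions of the pieces to the average, writing $\rho=\kappa/(16dK)$.

- Pieces not met by $x$ contribute $1$.
- The pieces met by $x$ weigh at most $2d+j$. Those outside $S$ are therefore all unmarked with probability at least $\exp(-(2d+j)/(8d))\ge\exp(-1/4-j/8)$.
- A piece in $S\setminus S_1$ is a tail, and contributes $\rho$.
- A piece $P\in S_1$ contributes $\nu(P)/(16dK\Pr[C(P)\in I_P])$, which is at least $\rho/F_P(x(P)+\eta)$.

For a tail, the last bound holds because $I_P\subseteq[0,x(P)+\eta]$. For a head edge, (2) gives $\Pr[C(P)>\epsilon_0]\le\nu(P)/(2\kappa)\le1/2$. Hence $\kappa\Pr[C(P)\in I_P]\le\nu(P)/2\le\nu(P)F_P(x(P)+\eta)$, as required.

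Let $A'$ be the set of edges of $x$ outside the pieces of $S$. Let $A''$ be $A'$ together with the pieces of $S_1$. By Lemma 4, (1), and the identity $\epsilon_1+h\eta=\epsilon-\eta$,

$$M'(x)\ge\frac{c\rho^h\exp(-1/4-j/8)}{F_{A'}(x(A')+\epsilon_1)\prod_{P\in S_1}F_P(x(P)+\eta)}\ge\frac{c\rho^h\exp(-1/4-j/8)}{F_{A''}(|x|+\epsilon-\eta)}.\tag{9}$$

The path $D(Q)$ has been probed completely, so it is contained in $A''$. Put $O=A''\setminus D(Q)$. By (1), the last denominator in (9) is at most $F_{D(Q)}(|x|+\epsilon-\eta)F_O(2)$.

The pieces counted by $j$ lie in segments disjoint from $D(Q)$. At most $h$ of these segments contain a piece of $S$. In the others, all probed edges belong to $O$. Thus (8) gives $j\le h+2\mu(O)$. Since $\exp(-y)\le1-\min\{y,1\}/2$ for $y\ge0$,

$$F_O(2)\le\mathbb E[\exp(2-C(O))]\le\exp(2-\mu(O)/2)\le\exp(2+h/4-j/4).$$

Substituting into (9) completes the proof. ∎

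**Theorem 10.** *Every tree of reduced depth at most $d$, where $d\ge1$, satisfies $\mathrm{OPT}\le O_\epsilon(d^{\lfloor1/\epsilon\rfloor})\cdot\mathrm{LIST}$.*

*Proof.* When $Q$ is opened, none of its costs has been observed. The conditional expected reward that the strategy will obtain from $Q$ is therefore at most

$$\sum_{v\in Q}\mathcal R(v)F_{D(v)\setminus D(Q)}(1-|x_Q|)\le\frac{\operatorname{val}(Q)}{F_{D(Q)}(|x_Q|+\epsilon-\eta)}\le\frac{d^h}{c'}\operatorname{val}(Q)\exp(-j_Q/8)\,M'(x_Q).$$

The first inequality uses (1), and the second uses Lemma 9. The strategy is deterministic, so the history determines which piece, if any, it opens next. Summing over the opened pieces and applying Lemmas 1 and 8 proves the theorem. ∎

## 6 Examples

We now give the lower bounds. An edge *costs $a$ with odds $w$* if it costs $a$ with probability $w/(1+w)$, and $0$ otherwise. A *gate with probability $p$* costs $0$ with probability $p$, and $2$ otherwise. A gate of cost $2$ ends the process under either budget.

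**Example 11.** Let $k,q\ge1$ be integers with $\epsilon<1/(2^k-1)$. Take vertices $o_0=r,o_1,\dots,o_k$. The only reward is $\mathcal R(o_k)=1$. For each $i\in[k]$, add a path $o_{i-1},v_{i,1},\dots,v_{i,q}$. Its $t$th edge costs

$$a_i=\frac{2^{i-1}}{2^k-1}\quad\text{with odds}\quad w_{i,t}=H^{t\Lambda^i},$$

where $\Lambda=2^kq$ and $H$ is large. Join $v_{i,t}$ to $o_i$ by a gate with probability $\gamma Z_{i,t}/w_{i,t}$. Here $Z_{i,t}=\prod_{t'\le t}(1+w_{i,t'})$, and $\gamma>0$ is small enough that all these probabilities are at most $1$. The graph is outerplanar and has $2kq$ edges.

*Claim.* As $H\to\infty$, the gap is at least $(1-o(1))q^k$.

*Proof.* On each path, an adaptive strategy advances until the first nonzero cost and then takes the gate. For each $t$, it passes through gate $t$ with probability $(w_{i,t}/Z_{i,t})(\gamma Z_{i,t}/w_{i,t})=\gamma$. A successful run costs $\sum_ia_i=1$, so $\mathrm{OPT}\ge(q\gamma)^k$.

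A list does no better than the simple path from $r$ to $o_k$ that it contains. Such a path is specified by its gate positions $t_1,\dots,t_k$. It succeeds with probability

$$\gamma^k\sum_{J_1,\dots,J_k}\ \prod_{i=1}^k\frac{\prod_{t\in J_i}w_{i,t}}{w_{i,t_i}},$$

where $J_i\subseteq[t_i]$ is the set of nonzero edges on the $i$th path. Since $(1+\epsilon)(2^k-1)<2^k$, the sum ranges over the choices with $\sum_i|J_i|2^{i-1}\le2^k-1$.

The term with $J_i=\{t_i\}$ for all $i$ equals $1$. In any other term, let $i$ be the largest index with $J_i\ne\{t_i\}$. Then $\sum_{j\le i}|J_j|2^{j-1}\le2^i-1$, so $|J_i|\le1$ and the $i$th factor is at most $H^{-\Lambda^i}$. The earlier factors have product at most $H^{(2^k-1)q\Lambda^{i-1}}$. The whole term is therefore at most $1/H$. Hence $\mathrm{LIST}=(1+o(1))\gamma^k$. ∎

In a large tree, the odds on later edges can depend on the earlier route. This allows all the positive costs outside the gates to be equal.

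**Example 12.** Let $h,q\ge1$ be integers with $\epsilon<1/h$. Take a vertex for every sequence over $[q]$ of length at most $h$, with the empty sequence as the root. The parent of $t=(t_1,\dots,t_i)$ is obtained by decreasing $t_i$ by one if $t_i>1$, and by deleting it otherwise.

The edge into $t$ costs $1/h$ with odds $H^{\omega(t)}$. Here $\omega(t)$ is the integer whose $h$ digits in base $q+2$ are $t_1,\dots,t_i,q+1,\dots,q+1$, most significant first.

For $t$ of length $h$, call the edges into its $h$ nonempty prefixes *designated*. Let $p_t$ be the probability that these are exactly the nonzero edges of $D(t)$. Attach to $t$ a leaf of reward $2/p_t$ by a gate with probability $1/2$. All other rewards are zero. The height is $hq+1$.

*Claim.* As $H\to\infty$, the gap is at least $(1-o(1))q^h/2$.

*Proof.* An adaptive strategy begins with the edge into $(1)$. After a zero cost, it increases the last coordinate, or stops if that coordinate is $q$. After a nonzero cost, it appends a $1$, or takes the gate if the sequence has length $h$. It collects the leaf at $t$ with probability $p_t/2$, so $\mathrm{OPT}\ge q^h$.

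Every other edge of $D(t)$ enters a sequence $(t_1,\dots,t_{i-1},s)$ with $s<t_i$. The designated edges therefore have the $h$ largest exponents $\omega$ on $D(t)$, and all exponents are positive. Budget $1+\epsilon$ permits at most $h$ nonzero costs on this path, so $F_{D(t)}(1+\epsilon)=(1+o(1))p_t$.

To collect its $j$th leaf, a list must also pass $j$ gates. That leaf contributes at most $(1+o(1))2^{1-j}$. Thus $\mathrm{LIST}\le2+o(1)$. ∎

The last example is the spider of [1], also given as Example 14 in [4], rescaled to withstand augmentation.

**Example 13.** Let $L=\lceil\log_2(1+1/\epsilon)\rceil$ and $a_i=2^{i-1}/(2^{L-1}-1)$, so that $a_1>\epsilon$. Take $L$ legs with two edges each, and put a unit reward on each leaf. The first edge of leg $i$ costs $0$ with probability $\gamma$, and $a_i$ otherwise. The second always costs $1+a_1-a_i$.

*Claim.* As $\gamma\to0$, the gap is at least $(1-o(1))L$.

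*Proof.* Probe the first edges in order until one costs zero, and then finish its leg. Since $a_1+\dots+a_{i-1}=a_i-a_1$, this earns $1-(1-\gamma)^L$. A complete leg with a nonzero first edge costs more than $1+\epsilon$. A list therefore collects its $j$th leaf with probability at most $\gamma^j$, so $\mathrm{LIST}\le\gamma/(1-\gamma)$. ∎

Taking $q=\lfloor m/(2k)\rfloor$ in Example 11 and $q=\lfloor(d-1)/h\rfloor$ in Example 12, and combining the examples with Theorems 5, 7 and 10, we obtain the following.

**Corollary 14.** *Let $k,h\ge1$ be integers.*

1. *If $\frac1{2^{k+1}-1}<\epsilon<\frac1{2^k-1}$, the worst-case gap on graphs with at most $m$ edges is $\Theta_\epsilon(m^k)$.*
2. *If $\frac1{h+1}<\epsilon<\frac1h$, the worst-case gap on trees of height, weighted depth or reduced depth at most $d$, where $d\ge1$, is $\Theta_\epsilon(d^h)$.*
3. *For every $0<\epsilon<1$, the worst-case gap on spiders is $\Theta(\log(1+1/\epsilon))$.*

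At $\epsilon=1/(2^k-1)$ with $k\ge2$, the same results place the gap on graphs between $\Omega_\epsilon(m^{k-1})$ and $O_\epsilon(m^k)$. At $\epsilon=1/h$ with $h\ge2$, they place the gap on trees between $\Omega_\epsilon(d^{h-1})$ and $O_\epsilon(d^h)$. We leave the exact growth at these critical values open.
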